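\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Rough light tails: the sharp growth condition for the Gibbs conditional principle under extreme deviation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S_1^n$ be the sum of $n$ i.i.d. variables with a bounded density $e^{-g+q}$ on $\mathbb{R}_+$. Here $g$ is convex, $C^1$ and superlinear, and $q$ is measurable with $|q|\le Q+O(1)$ at infinity. The envelope $Q\ge1$ may be unbounded but must vary slowly relative to $g$. We condition on $(S_1^n=na_n)$ or on $(S_1^n\ge na_n)$, where $a_n\to\infty$. For $k\le n/2$, we prove that the conditional law of $k$ summands has relative entropy $O(kQ(a_n)/n)$ with respect to the product of the tilted distributions at $a_n$. For fixed $k$, the Gibbs principle holds in variation norm for all densities of the class if and only if $Q(a_n)=o(n)$. In particular, neither the growth condition nor the regular variation assumed by Broniatowski and Cao is needed in their theorem. The block lengths for which the principle holds on the whole class are exactly $k=o(n)$ if $\limsup Q(a_n)/\log n<3/4$, and exactly $k=o(n/Q(a_n))$ if $\liminf Q(a_n)/\log n>3/4$.
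\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent, nonnegative and unbounded random variables with common density $p$, and put $S_1^n:=X_1+\dots+X_n$. An extreme deviation is an event $(S_1^n=na_n)$ or $(S_1^n\ge na_n)$ with $a_n\to\infty$. We ask how fast $a_n$ may grow if the Gibbs conditional principle is still to describe the summands.

We first recall this principle. Suppose that $\phi(t):=E\exp tX_1$ is finite for all $t$, and let $m(t)$ and $s^2(t)$ be the first two derivatives of $\log\phi(t)$. The tilted distribution $\Pi^a$ has density
\[
\pi^a(x):=\frac{e^{tx}}{\phi(t)}\,p(x),\qquad m(t)=a .
\]
For fixed $a>EX_1$, the conditional law of $X_1$ tends to $\Pi^a$. Csisz\'ar \cite{Cs} and Dembo and Zeitouni \cite{DZ} treat conditioning events of positive probability, as well as blocks of summands of growing length. Cator and Ferrari \cite{CF} consider log-concave integer valued summands which are not identically distributed, again for a fixed tilt. For the point condition, Diaconis and Freedman \cite{DF} obtain the asymptotic variation distance for $k$ summands. Their result is uniform in the level, provided that the standardized tilted laws have bounded fourth moments and satisfy uniform smoothness conditions.

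Broniatowski and Cao \cite{BC} consider $a_n\to\infty$ for densities $p=c\exp(-g+q)$, where $g'$ is regularly or rapidly varying in a smooth way and $q$ tends to $0$ at a prescribed rate. Their main theorem approximates the law of $X_1$ given $(S_1^n=na_n)$ by $\Pi^{a_n}$ in variation norm, under a growth condition. For $g(x)=x^\gamma$ this condition is $a_n^{\gamma+2}=o(n)$. Under hypotheses of the same kind, Biret, Broniatowski and Cao \cite{BBC} reach $a_n^\gamma=o(n)$, and they give a modified approximation when $a_n^\gamma$ is of order $n$. Local expansions which are uniform in the tilt are known for log-concave densities \cite{Je} and for bounded perturbations of strictly convex potentials \cite{MO}. Perturbations of size $\log g$ appear in \cite{BC0}, in connection with the localization of the summands.

We show that the growth condition is governed by the size of $q$. We take $g$ convex, $C^1$ and superlinear, and $q$ measurable with $|q|\le Q+O(1)$ at infinity, where $Q\ge1$ satisfies condition (\ref{R}) below. Constant envelopes are always allowed. When $g(x)=x^\gamma$ with $\gamma>1$, every $q=o(g)$ has such an envelope. The following results hold for both conditioning events.

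\begin{itemize}
\item For $k\le n/2$ and $a$ large, the conditional law of $k$ summands has relative entropy at most $CkQ(a)/n$ with respect to $(\Pi^a)^{\otimes k}$ (Theorem \ref{ThmUpper}).
\item For fixed $k$, the principle holds for every density of the class if and only if $Q(a_n)=o(n)$ (Theorem \ref{ThmIff}).
\item The block lengths for which the principle holds on the whole class drop from $o(n)$ to $o(n/Q(a_n))$ when $Q(a_n)/\log n$ crosses $3/4$ (Theorem \ref{ThmIff}).
\end{itemize}

The densities of \cite{BC} and \cite{BBC} correspond to $Q=1$, so that for them every sequence $a_n\to\infty$ is allowed. For unbounded $Q$, a local limit theorem for the tilted sums is not available over the whole range $Q(a_n)=o(n)$. We use instead two-sided bounds on convolutions, which lose a factor $e^{CQ(a)}$, together with the superadditivity of relative entropy as in \cite{Cs} and \cite{DZ}. For necessity we build densities whose tilted laws lie very close to a lattice which misses the prescribed value of the sum.

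Section \ref{SecHyp} gives the hypotheses and examples. Section \ref{SecTools} states the estimates on the tilted density and its convolutions. The Gibbs principles are proved in Section \ref{SecGibbs} and their optimality in Section \ref{SecOpt}. The Appendix contains the proofs of the lemmas.

\section{Notation and hypotheses}\label{SecHyp}

Let $g:\mathbb{R}_+\to\mathbb{R}$ be convex and $C^1$, with $g(x)/x\to\infty$ as $x\to\infty$. Put $h:=g'$ and
\[
B(x,y):=g(x)-g(y)-h(y)(x-y)\ge0 .
\]
An \emph{envelope} is a continuous function $Q:\mathbb{R}_+\to[1,\infty)$ such that for every $\epsilon>0$ there is $y_\epsilon$ with
\begin{equation}\label{R}
|Q(x)-Q(y)|\le\epsilon\big(Q(y)+B(x,y)\big)\qquad(x\ge0,\ y\ge y_\epsilon).
\end{equation}

\textbf{The class $\mathcal{C}(g,Q)$} consists of the bounded probability densities $p$ on $\mathbb{R}_+$ for which $q:=\log p+g$ satisfies
\begin{equation}\label{class}
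|q(x)|\le Q(x)+C_0\qquad(x\ge x_0)
\end{equation}
for some $C_0$ and $x_0$. Throughout the paper $Q$ is an envelope and $p\in\mathcal{C}(g,Q)$.

Fixing $y$ in (\ref{R}) shows that $Q=o(g)$. Hence $\phi$ is finite everywhere, $\pi^a$ is defined for all large $a$, and $t\to\infty$ with $a$. Also, for every fixed $x_1$,
\begin{equation}\label{far}
\lim_{y\to\infty}\ \inf_{x\le x_1}\frac{B(x,y)}{Q(y)}=\infty .
\end{equation}
Indeed, for large $y$ the infimum is attained at $x_1$, we have $B(x_1,y)\ge h(y)-h(x_1+1)\to\infty$, and (\ref{R}) gives $(1-\epsilon)Q(y)\le Q(x_1)+\epsilon B(x_1,y)$.

\begin{ex}\textbf{Bounded perturbations.} The function $Q=1$ is an envelope for every $g$. In \cite{BC} and \cite{BBC}, $g$ is convex and $q$ is bounded near infinity. After $g$ is replaced by a tangent line on an initial interval, the densities considered there belong to $\mathcal{C}(g,1)$.
\end{ex}

\begin{ex}\label{ExPower}\textbf{Unbounded perturbations.} Let $g=G^\gamma$, where $\gamma>1$ and $G\ge0$ is convex, $C^1$ and tends to infinity. This covers $x^\gamma$ and $e^x$. Let $\chi:\mathbb{R}_+\to[1,\infty)$ be continuous, concave and nondecreasing, with $\chi(u)=o(u)$. Then $Q=\chi(g)$ is an envelope.

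To see this, put $v=G(x)/G(y)$ and $b(v)=v^\gamma-1-\gamma(v-1)$. Convexity of $G$ gives $B(x,y)\ge g(y)b(v)$. Moreover $|v^\gamma-1|\le\epsilon+C_\epsilon b(v)$ for all $v\ge0$. By concavity of $\chi$,
\[
|Q(x)-Q(y)|\le Q(y)|v^\gamma-1|\le\epsilon Q(y)+C_\epsilon\frac{Q(y)}{g(y)}B(x,y),
\]
and $Q(y)/g(y)\to0$.
\end{ex}

The law of the sample given $(S_1^n=na)$ is understood as the probability on that hyperplane with density proportional to $\prod p(x_i)$. It is well defined for $n\ge2$ and $a>x_0$. For $1\le k<n$, we write $P^a_{n,k}$ for the law of $(X_1,\dots,X_k)$ given either $(S_1^n=na)$ or $(S_1^n\ge na)$. \emph{Every statement below holds for both choices.} Put
\[
d_{n,k}(a):=\big\|P^a_{n,k}-(\Pi^a)^{\otimes k}\big\|,\qquad
K_{n,k}(a):=\int\log\frac{dP^a_{n,k}}{d(\Pi^a)^{\otimes k}}\,dP^a_{n,k},
\]
where $\|P-P'\|:=\sup_A|P(A)-P'(A)|$. Pinsker's inequality reads $2d_{n,k}^2\le K_{n,k}$. The standard normal density is $\mathfrak{n}$. The letters $c,C$ denote positive constants which may change from line to line and do not depend on $a$, $n$ or $k$.

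We treat the two events together by means of the classical invariance under tilting. Take $w>0$ and $t'>0$, put $Z_i:=(X_i-a)/w$, and let $u(z)$ be proportional to $e^{t'wz}p(a+wz)$. Let $\nu$ be the unit mass at $0$ for the point condition, and the exponential law with rate $t'w$ for the exceedance. The product $\prod p(a+wz_i)$ is proportional to $e^{-t'w\sum z_i}\prod u(z_i)$. Therefore the conditional expectation of $\Psi(Z_1,\dots,Z_n)$ is $\langle\Psi\rangle/\langle1\rangle$, where
\begin{equation}\label{inv}
\langle\Psi\rangle:=\int\nu(dv)\int_{z_1+\dots+z_n=v}\Psi(z)\prod_{i=1}^nu(z_i)\,dz_1\cdots dz_{n-1}.
\end{equation}

\section{The tilted density and its convolutions}\label{SecTools}

The three lemmas of this section are proved in the Appendix.

\subsection{The shape of the tilted density}

For $a$ large let $m(t)=a$ and choose $y$ with $h(y)=t$. Let $w$ be the length of the interval $\{x\ge0:B(x,y)\le Q(y)\}$, and define
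\[
f(z):=w\,\pi^a(a+wz),\qquad M:=\sup f .
\]
A variable $Z$ with density $f$ is centered. We write $\sigma^2$ for its variance, $T_j$ for the sum of $j$ independent copies of $Z$, and $\sigma_j:=\sigma\sqrt j$.

\begin{lem}\label{LemShape}
There are constants $C$ and $\ell\ge1$ such that the following hold for $a$ large.
\begin{itemize}
\item[(i)] $tw\ge1$, $B(a,y)\le CQ(a)$ and $E\exp\big(B(a+wZ,y)/4\big)\le e^{CQ(a)}$. Moreover $Q(y)\sim Q(a)$ as $a\to\infty$.
\item[(ii)] $M\le e^{CQ(a)}$, $\sigma\ge e^{-CQ(a)}$ and $EZ^4\le\ell^2\sigma^2$. In particular $\sigma\le\ell$ and $E|Z|^3\le\ell\sigma^2$.
\item[(iii)] With $\kappa:=e^{-CQ(a)}\le1/2$, we have $f\ge\kappa$ on $[-\kappa,1/2]$ or on $[-1/2,\kappa]$.
\end{itemize}
Furthermore:
\begin{itemize}
\item[(iv)] For each $\epsilon>0$ there is $c_\epsilon>0$ such that, for $a$ large, $f\ge c_\epsilon Me^{-(2+\epsilon)Q(a)}$ on some interval of length $c_\epsilon$.
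\end{itemize}
\end{lem}

\subsection{Two local estimates}

Bobkov and Chistyakov \cite[Theorem 1]{BoCh} proved an inequality which gives, for every bounded density $f_0$ on $\mathbb{R}$,
\begin{equation}\label{BoCh}
\|f_0^{*j}\|_\infty\le\sqrt{e/j}\;\|f_0\|_\infty .
\end{equation}
Our first estimate is a lower bound of the same order in the number of summands. It assumes no relation between $n$ and $a$.

\begin{lem}\label{LemLower}
For $a$ large, all $n\ge1$ and $|v|\le\kappa/2$, we have $f^{*n}(v)\ge e^{-CQ(a)}/\sqrt n$.
\end{lem}

The second estimate is a local limit theorem. Since the convolutions of $f$ need not be differentiable, we separate a smooth part.

\begin{lem}\label{LemLLT}
Let $a=a_n\to\infty$ with $\limsup Q(a_n)/\log n<3/4$. Let $j=j_n\le n$ with $\liminf j/n>0$. Then $\sigma_j\to\infty$, and the density $\rho$ of $T_j/\sigma_j$ satisfies $\|\rho-\rho_0\|_\infty=O(n^{-2})$ for a smooth function $\rho_0$ such that
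\[
\|\rho_0^{(i)}-\mathfrak{n}^{(i)}\|_\infty\le C/\sigma_j,\qquad i=0,1,2 .
\]
\end{lem}

\section{Gibbs conditional principles for rough densities}\label{SecGibbs}

Apply (\ref{inv}) with $t'=t$ and $u=f$. In the variables $z_i$, the density of $P^a_{n,k}$ with respect to $(\Pi^a)^{\otimes k}$ is
\begin{equation}\label{LR}
\Lambda_{n,k}=\frac{\int f^{*(n-k)}(v-z_1-\dots-z_k)\,\nu(dv)}{\int f^{*n}(v)\,\nu(dv)} .
\end{equation}
Since $tw\ge1$, the mean of $\nu$ is at most $1$, and $\nu([0,\kappa/2])\ge\kappa/4$.

\subsection{An entropy bound at all large levels}

\begin{thm}\label{ThmUpper}
Let $p\in\mathcal{C}(g,Q)$. There are $a_0$ and $C$ such that, for all $a\ge a_0$, $n\ge2$ and $1\le k\le n/2$,
\[
\Lambda_{n,k}\le e^{CQ(a)},\qquad K_{n,k}(a)\le C\,\frac{kQ(a)}n,\qquad d_{n,k}(a)\le C\sqrt{\frac{kQ(a)}n}.
\]
\end{thm}

\begin{proof}
By (\ref{BoCh}) and Lemma \ref{LemShape}(ii), the numerator in (\ref{LR}) is at most $e^{CQ(a)}/\sqrt n$. By Lemma \ref{LemLower}, the denominator is at least $(\kappa/4)e^{-CQ(a)}/\sqrt n$. This proves the first bound, and so $K_{n,j}(a)\le CQ(a)$ for all $j\le n/2$.

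Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals (see \cite{Cs}). Take $l=\lfloor n/(2k)\rfloor\ge n/(4k)$ disjoint blocks of length $k$. By exchangeability,
\[
l\,K_{n,k}(a)\le K_{n,lk}(a)\le CQ(a).
\]
This gives the second bound. The third follows from Pinsker's inequality.
\end{proof}

For $g(x)=x^\gamma$ and fixed $k$, the next result covers the whole range of levels in \cite{BBC}, using only the logarithmic equivalent of the density.

\begin{cor}
Let $g=G^\gamma$ be as in Example \ref{ExPower}. Let $p$ be any bounded density on $\mathbb{R}_+$ with $-\log p(x)\sim g(x)$ as $x\to\infty$. If $a_n\to\infty$ and $k_ng(a_n)=O(n)$, then $d_{n,k_n}(a_n)\to0$.
\end{cor}

\begin{proof}
Choose $x_0$ such that $|q|\le g$ on $[x_0,\infty)$. For each integer $j\ge1$ there is $c_j\ge1$ such that $|q|\le c_j+g/j$ on this half line. The function $\chi(u)=\inf_j(c_j+u/j)$ is as in Example \ref{ExPower}, and $p\in\mathcal{C}(g,\chi(g))$. Since $k_n\chi(g(a_n))=o(n)$, Theorem \ref{ThmUpper} applies.
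\end{proof}

\subsection{Long blocks under small perturbations}

Below $\frac34\log n$, the size of the perturbation does not restrict the block length. The limits in the next theorem are those found in \cite{DF} for the point condition, under the uniform hypotheses of that paper. We deduce them from a local limit theorem along the same lines. The new ingredient is the range of validity in Lemma \ref{LemLLT}.

\begin{thm}\label{ThmSmall}
Let $p\in\mathcal{C}(g,Q)$, $1\le k_n<n$, and $a_n\to\infty$ with $\limsup Q(a_n)/\log n<3/4$.
\begin{itemize}
\item[(i)] If $k_n/n\to\vartheta\in[0,1]$, then $d_{n,k_n}(a_n)\to\|N(0,1-\vartheta)-N(0,1)\|$.
\item[(ii)] If $Q$ is bounded, then $d_{n,k_n}(a_n)=O(k_n/n)$. If in addition $k_n\to\infty$ and $k_n/n\to0$, then $d_{n,k_n}(a_n)\sim(2\pi e)^{-1/2}k_n/n$.
\end{itemize}
\end{thm}

\begin{proof}
Write $k=k_n$ and $j=n-k$, and assume for the moment that $\liminf j/n>0$. With $\rho$ as in Lemma \ref{LemLLT}, put
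\[
Y:=-T_k/\sigma_j,\qquad F(x):=\int\rho(x+v/\sigma_j)\,\nu(dv),
\]
and define $F_0$ from $\rho_0$ in the same way. By (\ref{LR}),
\begin{equation}\label{dF}
d_{n,k}(a_n)=\frac{E|F(Y)-EF(Y)|}{2EF(Y)} .
\end{equation}
As $\nu$ has mean at most $1$, the lemma gives $\|F-F_0\|_\infty=O(n^{-2})$ and $\|F_0^{(i)}-\mathfrak{n}^{(i)}\|_\infty\le C/\sigma_j\to0$ for $i\le2$. Let $N$ be standard normal.

(i) If $\vartheta<1$, then $Y$ converges in law to $\sqrt{\vartheta/(1-\vartheta)}\,N$. For $\vartheta=0$ this follows from $EY^2=k/j$. For $\vartheta>0$ it follows from the Berry--Esseen theorem, since the Lyapunov ratio of $T_k$ is at most $\ell/\sigma_k\to0$. Hence (\ref{dF}) tends to
\[
\tfrac12E\left|(1-\vartheta)^{-1/2}\exp\Big(-\frac{\vartheta N^2}{2(1-\vartheta)}\Big)-1\right|=\|N(0,1-\vartheta)-N(0,1)\| .
\]
This quantity tends to $1$ as $\vartheta\uparrow1$. Since $d_{n,k}$ is nondecreasing in $k$, the case $\vartheta=1$ follows.

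(ii) We may assume $k\le n/2$. Now $\sigma\ge c$, so that $|F_0'(0)|\le C/\sqrt n$. For some $Y'$ between $0$ and $Y$,
\[
F(Y)=F_0(0)+F_0'(0)Y+\tfrac12F_0''(Y')Y^2+O(n^{-2}).
\]
In $L^1$, the linear term is $O(\sqrt k/n)$ and the quadratic term is $O(k/n)$. Since $EF(Y)\ge c$ for large $n$, the first claim follows.

If $k\to\infty$ and $k/n\to0$, then $T_k/\sigma_k$ tends to $N$ in law and has bounded fourth moments. Also $F_0''(Y')$ is bounded and tends to $-\mathfrak{n}(0)$ in probability. Thus, in $L^1$,
\[
F(Y)=F_0(0)-\frac k{2n}\,\mathfrak{n}(0)\,(T_k/\sigma_k)^2+o(k/n).
\]
Therefore (\ref{dF}) is equivalent to $\frac k{4n}E|N^2-1|=\mathfrak{n}(1)k/n$.
\end{proof}

\begin{rem}
A loss of asymptotic independence is reported in \cite{BBC} when $a_n$ is of order $s(t)\sqrt n$. It concerns the conditional density at fixed arguments, which lie far in the tail of $\Pi^{a_n}$. By Theorem \ref{ThmSmall}, there is no such loss in variation norm.
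\end{rem}

\subsection{Location of the summands and other conditioning events}

The bound on $\Lambda_{n,1}$, Lemma \ref{LemShape}(i), Markov's inequality and a union bound show that, for $a$ large,
\begin{equation}\label{loc}
\max_{i\le n}B(X_i,y)\le CQ(a)+8\log n
\end{equation}
with conditional probability at least $1-1/n$. For $g(x)=x^\gamma$ we have $B(x,y)\ge cy^\gamma\min\{1,(x/y-1)^2\}$. Since $B(a,y)\le CQ(y)=o(y^\gamma)$, it follows that $y\sim a$. If $\log n=o(a_n^\gamma)$, then (\ref{loc}) gives, for large $n$,
\[
\max_{i\le n}|X_i-a_n|\le Ca_n^{1-\gamma/2}\sqrt{Q(a_n)+\log n}.
\]
For comparison, the localization theorem quoted in \cite[Section 5]{BC} requires a window much wider than $a_n^{1-\gamma/2}\sqrt{n\log a_n}$.

Next let the $X_i$ take values in $\mathbb{R}^d$, and condition on $\sum\varphi(X_i)$, where $\varphi(X_1)$ has a density in $\mathcal{C}(g,Q)$. The likelihood ratio with respect to the law tilted by $e^{t\varphi}$ is again (\ref{LR}), evaluated at $z_i=(\varphi(x_i)-a)/w$. Theorems \ref{ThmUpper} and \ref{ThmSmall} therefore carry over unchanged.

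\section{Optimality of the growth condition}\label{SecOpt}

\subsection{A lower bound}

\begin{thm}\label{ThmLower}
Let $Q$ be an envelope for $g$ and let $a_n\to\infty$. Assume that $\liminf Q(a_n)/\log n>3/4$ along an infinite set $\mathcal{N}$ of integers. Then there exist $p\in\mathcal{C}(g,Q)$, an infinite set $\mathcal{N}'\subset\mathcal{N}$ and $c>0$ such that, for $n\in\mathcal{N}'$ and $1\le k<n$,
\begin{equation}\label{low1}
d_{n,1}(a_n)\ge c\min\Big\{1,\sqrt{Q(a_n)/n}\Big\},\qquad K_{n,k}(a_n)\ge ck\min\{1,Q(a_n)/n\},
\end{equation}
and, with a term $o(1)$ which is uniform in $k$,
\begin{equation}\label{low2}
d_{n,k}(a_n)\ge c\min\{1,kQ(a_n)/n\}-o(1).
\end{equation}
\end{thm}

We place two narrow peaks near $a_n$, in such a way that no sum of $n$ of their centers equals $na_n$. To meet the condition, either some summand leaves the peaks or all the summands move slightly within them. The parameters are chosen so that the second mechanism prevails.

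\begin{proof}
Throughout, $n\in\mathcal{N}$ is large, $a=a_n$ and $\omega:=Q(a)$. Fix $\delta\in(0,1/3)$ such that $n^{3/2}\le e^{(2-6\delta)\omega}$ for all such $n$. Put
\[
\lambda:=\delta\omega,\qquad L:=\min\{n,\lfloor\lambda/8\rfloor\},\qquad r:=\frac1{100},\qquad\eta:=\frac{8r}{\sqrt{nL}} .
\]
Then $L\to\infty$ and $L\ge c\min\{n,\omega\}$.

\textbf{Step 1: a window around $a$.} In this proof the scale $w\in(0,a/2)$ is chosen so that
\[
B(a+2w,a)+B(a-2w,a)=2\lambda,
\]
which is possible by continuity and (\ref{far}). For $a+wz\ge0$ put
\[
W(z):=g(a+wz)-g(a)-t'wz,\qquad\text{where }\ t':=\frac{g(a+2w)-g(a-2w)}{4w}.
\]
The function $W$ is convex, with $W(0)=0$ and $W(\pm2)=\lambda$. Hence $|W'(0)|\le\lambda/2$, $|W|\le\lambda$ on $[-2,2]$, and $W(z)\ge\lambda|z|/2$ outside $[-2,2]$. Since $B(a+wz,a)=W(z)-W'(0)z$, we have everywhere
\begin{equation}\label{W}
W(z)\ge-\lambda,\qquad W(z)\ge\lambda|z|/2-2\lambda,\qquad B(a+wz,a)\le2W(z)+2\lambda .
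\end{equation}
Condition (\ref{R}) with $\epsilon=\delta/4$ now gives
\begin{equation}\label{QW}
|Q(a+wz)-\omega|\le\big(\lambda+\delta W(z)\big)/2 .
\end{equation}
On the compact interval $I_n:=\{a+wz:W(z)\le8\omega\}$ we have $B(\cdot,a)\le18\omega$. Thus $\min I_n\to\infty$ by (\ref{far}). In particular $g(a-2w)\le g(a)$, and $W(-2)=\lambda$ yields
\begin{equation}\label{rate}
t'w\ge\lambda/2\ge4L .
\end{equation}
Choose an infinite set $\mathcal{N}'\subset\mathcal{N}$ along which the intervals $I_n$ are pairwise disjoint.

\textbf{Step 2: the density.} Let $e_n\in\{0,1\}$ have the parity of $n$, and put $b:=(e_n+r)/n$. Let $A\subset[-2,2]$ be the union of the two intervals with centers $\pm1-b$ and radius $\eta$. Define
\[
p_n(a+wz):=\exp\big(-g(a)-t'wz+\omega-2\lambda\big)\mathbf{1}_A(z),\qquad
p:=c_0\Big(e^{-g-Q}+\sum_{n\in\mathcal{N}'}p_n\Big).
\]
The support of $p_n$ lies in $I_n$. On this support, $p_n=e^{-g+W+\omega-2\lambda}\le e^{-g+Q}$ by (\ref{QW}). Therefore
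\[
c_0e^{-g-Q}\le p\le2c_0e^{-g+Q},
\]
and $p\in\mathcal{C}(g,Q)$ when $c_0$ is the normalizing constant. From now on $p$ is fixed, and we may discard finitely many indices from $\mathcal{N}'$.

For $n\in\mathcal{N}'$, the function $e^{t'wz}p(a+wz)$ is proportional to $u=u_1+u_2$. Here $u_1=\mathbf{1}_A/(4\eta)$ is the probability density which comes from $p_n$. The remainder satisfies
\[
4\eta\,e^{\omega-2\lambda}u_2=e^{-W-Q}\ \text{ on }I_n,\qquad 4\eta\,e^{\omega-2\lambda}u_2\le2e^{-W+Q}\ \text{ off }I_n .
\]
By (\ref{QW}), both right hand sides are at most $2e^{-\omega+\lambda-W/2}$. We use $W\ge-\lambda$ in the first case and $W>8\omega$ in the second. By (\ref{W}) and the choice of $\delta$,
\begin{equation}\label{u2}
u_2(z)\le\beta e^{-2|z|},\qquad\beta:=\eta^{-1}e^{-2\omega+4\lambda},\qquad n\beta\le C\sqrt L\,e^{-2\lambda}\le e^{-4L}.
\end{equation}

\textbf{Step 3: sums under $u_1$.} For $z\in A$, let $U(z)\in[-\eta,\eta]$ be $z$ minus the center of its interval. Put $U=0$ off $A$. Write $U_i=U(Z_i)$ and $\Sigma=U_1+\dots+U_n$.

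In this step the $Z_i$ are i.i.d. with density $u_1$. Then $Z_i=\varepsilon_i-b+U_i$, where the fair signs $\varepsilon_i$ and the uniform variables $U_i$ are all independent. Thus $\sum Z_i=H+\Sigma$, where $H$ takes values in $2\mathbb{Z}-r$ and is independent of $\Sigma$. The largest atom of $H$ is $\alpha_n:=P(H=-r)$, which is of order $n^{-1/2}$. The density $\zeta$ of $\Sigma$ is even and nonincreasing on $\mathbb{R}_+$. By (\ref{BoCh}) and Hoeffding's inequality,
\begin{equation}\label{Hoef}
\zeta\le C\sqrt L,\qquad E\Sigma^2\le1,\qquad P(\Sigma\ge1/4)\le e^{-1/(32n\eta^2)}\le e^{-4L}.
\end{equation}
Split the $U_i$ into $L$ groups of size at least $n/(2L)$. By (\ref{BoCh}), the sum of each group has an even density bounded by $\sqrt{2e}\,L/(16r)$. It therefore exceeds $2r/L$ with probability at least $1/2-\sqrt{2e}/8>1/5$. Hence $P(\Sigma\ge2r)\ge5^{-L}$, and $\zeta(2r)/4\ge5^{-L}-e^{-4L}$. It follows that
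\begin{equation}\label{zeta}
\zeta\ge2\cdot5^{-L}\quad\text{on }[0,2r].
\end{equation}

\textbf{Step 4: the conditional law.} We use (\ref{inv}) and expand $\prod(u_1+u_2)(z_i)$. This attaches a mark to each coordinate: we call it \emph{regular} if it carries the factor $u_1$, and \emph{stray} otherwise. The marked conditional law is exchangeable. By (\ref{rate}) we have $\nu([0,r])\ge1/2$. The contribution of $H=-r$ with no stray coordinate gives, by (\ref{zeta}),
\begin{equation}\label{den}
\langle1\rangle\ge\alpha_n5^{-L}.
\end{equation}
Let $\Gamma$ be the event that all coordinates are regular and $r\le\Sigma\le1/2$. We bound $\langle(1+|\Sigma|)\mathbf{1}_{\Gamma^c}\rangle$ by considering three cases.

\emph{All coordinates are regular and $|\Sigma|>1/2$.} For each $v$, the contribution is at most
\[
\alpha_n\sum_{x\in v+r+2\mathbb{Z},\ |x|>1/2}(1+|x|)\zeta(x)\le C\alpha_n\int_{|x|\ge1/4}(1+|x|)\zeta(x)\,dx\le C\alpha_ne^{-2L}.
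\]
We used the monotonicity of $\zeta$, the Cauchy--Schwarz inequality and (\ref{Hoef}).

\emph{All coordinates are regular and $|\Sigma|\le1/2$.} If $0\le v<1$, then $H=v-\Sigma$ lies in $[-1/2,3/2)$. This forces $H=-r$ and $\Sigma=v+r$, so that $\Gamma$ holds. Hence only $v\ge1$ contributes. By (\ref{rate}) and (\ref{Hoef}), the contribution is at most $C\alpha_n\sqrt L\,e^{-4L}$.

\emph{Exactly $j\ge1$ coordinates are stray.} Use the constraint $\sum z_i=v$ to eliminate one stray coordinate. Average its factor $u_2$ over the $n-j$ signs of the regular coordinates, keeping the other variables fixed. The sum of these signs has atoms at most $C(n-j+1)^{-1/2}\le C\sqrt{j/n}$. By (\ref{u2}), the average is therefore at most $C\beta\sqrt{j/n}$. The other stray coordinates give a factor at most $\beta^{j-1}$. The weight $1+|\Sigma|$ is at most $1+j+|\Sigma'|$, where $\Sigma'$ is the sum of the regular $U_i$, and $E|\Sigma'|\le1$. Summing over $j$, we obtain at most
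\[
C\sum_{j=1}^n\binom nj(j+2)\beta^j\sqrt{j/n}\le C\alpha_n\,n\beta\le C\alpha_ne^{-4L}.
\]

We divide these three bounds by (\ref{den}). Under the conditional law,
\begin{equation}\label{good}
E\big[(1+|\Sigma|)\mathbf{1}_{\Gamma^c}\big]\le C(5e^{-2})^L\to0 .
\end{equation}
In particular the conditional expectation of $U_1$ is $E\Sigma/n\ge r/(2n)$.

\textbf{Step 5: the tilted law.} In the variable $z$, the law $\Pi^a$ is centered and has density proportional to $e^{\tau z}u(z)$ for some $\tau$. The mean is increasing in $\tau$, and $\int ze^{\pm z}u(z)\,dz\to\pm\sinh1$ by (\ref{u2}). Hence $|\tau|<1$. Under $\Pi^a$, a coordinate is therefore stray with probability at most $C\beta$. Given that it is regular, $U$ has density proportional to $e^{\tau x}$ on $[-\eta,\eta]$, so its mean is at most $\eta^2$ in absolute value. Thus $|E_{\Pi^a}U|\le\eta^2+C\beta=o(1/n)$. As $|U|\le\eta$,
\[
d_{n,1}(a)\ge\frac1{2\eta}\cdot\frac r{4n}=\frac1{64}\sqrt{\frac Ln}.
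\]
Superadditivity and Pinsker's inequality give $K_{n,k}\ge kK_{n,1}\ge2kd_{n,1}^2$. This proves (\ref{low1}).

\textbf{Step 6: blocks.} Let $P'$ be the conditional law of the first $k$ coordinates, conditioned further on $\Gamma$. Let $\Pi'$ be their tilted product law, conditioned on all of them being regular. By (\ref{good}) and (\ref{u2}), these conditionings change the two laws by $o(1)$ in variation norm, uniformly in $k$. Put
\[
R:=\frac{U_1+\dots+U_k}{\eta\sqrt k},\qquad\mu:=\frac{r\sqrt k}{n\eta}=\frac18\sqrt{\frac{kL}n}.
\]
Given $\Gamma$ and the unordered sample, $U_1,\dots,U_k$ are drawn without replacement. So $R$ has conditional mean $\mu\Sigma/r\in[\mu,50\mu]$ and conditional variance at most $1$. Under $\Pi'$, the variance of $R$ is at most $1$, and its mean is at most $\eta\sqrt k\le\mu/2$ in absolute value. By the Cauchy--Schwarz inequality,
\[
\frac{\mu^2}4\le\Big(\int R\,d(P'-\Pi')\Big)^2\le2\|P'-\Pi'\|\int R^2\,d(P'+\Pi')\le C(1+\mu^2)\|P'-\Pi'\| .
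\]
Since $\mu^2/(1+\mu^2)\ge c\min\{1,k\omega/n\}$, this proves (\ref{low2}).
\end{proof}

\subsection{The range of the principle}

Given $a_n\to\infty$ and $1\le k_n<n$, we say that \emph{the Gibbs principle holds on $\mathcal{C}(g,Q)$} if $d_{n,k_n}(a_n)\to0$ for every $p\in\mathcal{C}(g,Q)$.

\begin{thm}\label{ThmIff}
Let $g$ be convex, $C^1$ and superlinear, and let $Q$ be an envelope for $g$.
\begin{itemize}
\item[(i)] Assume that $k_n=o(n/\log n)$, or that $\liminf Q(a_n)/\log n>3/4$. Then the Gibbs principle holds on $\mathcal{C}(g,Q)$ if and only if $k_nQ(a_n)=o(n)$.
\item[(ii)] Assume that $\limsup Q(a_n)/\log n<3/4$. Then it holds on $\mathcal{C}(g,Q)$ if and only if $k_n=o(n)$.
\end{itemize}
\end{thm}

\begin{proof}
In (i), sufficiency follows from Theorem \ref{ThmUpper}. Conversely, suppose that $k_nQ(a_n)\ge cn$ along an infinite set $\mathcal{N}$. Under either assumption, $\liminf Q(a_n)/\log n>3/4$ along $\mathcal{N}$. Then (\ref{low2}) provides a density for which the principle fails. Part (ii) follows from Theorem \ref{ThmSmall}(i), applied along subsequences on which $k_n/n$ converges.
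\end{proof}

\begin{ex}\textbf{Weibull type tails.} Let $g(x)=x^\gamma$ with $\gamma>1$. If $Q(x)=1+x^\varrho$ with $0<\varrho<\gamma$, the principle for $X_1$ holds on the class exactly when $a_n=o(n^{1/\varrho})$, whatever the value of $\gamma$. Next let $Q(x)=1+\varrho\log(1+x)$ and $a_n=n^\alpha$, with $\varrho,\alpha>0$. The admissible block lengths are $o(n)$ if $\alpha\varrho<3/4$, and $o(n/\log n)$ if $\alpha\varrho>3/4$.
\end{ex}

\begin{rem}
Necessity in (i) refers to the class, and a particular density may behave better. When $Q(a_n)/\log n\to3/4$, the theorem does not decide the case of blocks which are $o(n)$ but not $o(n/\log n)$.
\end{rem}

\section{Appendix}

\subsection{Proof of Lemma \ref{LemShape}}

Put $\omega:=Q(y)$, and note that $y\to\infty$ with $a$. Let $V(z):=B(a+wz,y)$, with $V=+\infty$ where $a+wz<0$. This convex function vanishes at $z_0:=(y-a)/w$. The sets $J_\lambda:=\{V\le\lambda\omega\}$ are compact intervals, and $|J_1|=1$. By convexity,
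\begin{equation}\label{V}
V(z)\ge\omega\big(|z-z_0|-1\big)_+,\qquad|J_\epsilon|\ge\epsilon\quad(0<\epsilon\le1).
\end{equation}
By (\ref{far}), for fixed $\lambda$ the left endpoint of $a+wJ_\lambda$ tends to infinity. Let $x_-$ be this endpoint for $\lambda=1$. For $a$ large we have $g(x_-)\le g(y)$, and so $1\le\omega=B(x_-,y)\le t(y-x_-)\le tw$.

Write $f=u/D$, where $u(z)=(pe^g)(a+wz)\,e^{-V(z)}$ and $D=\int u$. Since $p$ is bounded, $pe^g\le Ce^Q$ on all of $\mathbb{R}_+$. For fixed $\epsilon\in(0,1/2]$ and $\lambda$, and for $a$ large, (\ref{R}) and (\ref{class}) give
\begin{equation}\label{u}
u\le Ce^{(1+\epsilon)\omega-(1-\epsilon)V}\ \text{ on }\mathbb{R},\qquad u\ge ce^{-(1+\epsilon)(\omega+V)}\ \text{ on }J_\lambda .
\end{equation}
Take $\epsilon=1/2$. Using (\ref{V}), we get $ce^{-3\omega}\le D\le Ce^{3\omega/2}$. Therefore
\begin{equation}\label{f}
f\le e^{C\omega-V/2}\ \text{ on }\mathbb{R},\qquad f\ge e^{-C_\lambda\omega}\ \text{ on }J_\lambda,
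\end{equation}
where $C$ does not depend on $\lambda$.

It follows that $Ee^{V(Z)/4}\le e^{C\omega}$. Since $EZ=0$, Jensen's inequality gives $B(a,y)=V(0)\le C\omega$. Hence $|z_0|\le C$ by (\ref{V}), and $Q(a)/\omega\to1$ by (\ref{R}). This proves (i).

By (\ref{f}), $M\le e^{C\omega}$. As $P(|Z|\le1/(4M))\le1/2$, we have
\[
\sigma\ge E|Z|\ge1/(8M)\ge e^{-C\omega}.
\]
By (\ref{f}), (\ref{V}) and $|z_0|\le C$,
\[
E[1+Z^4;\,Z\notin J_\lambda]\le e^{C\omega-\lambda\omega/4}\int(1+z^4)e^{-V(z)/4}dz\le e^{C'\omega-\lambda\omega/4}.
\]
Fix $\lambda\ge1$, independent of $a$, so large that the right hand side is at most $\min\{\sigma^2,E|Z|/4\}$. Since $J_\lambda\subset[-C,C]$, we obtain $EZ^4\le(C^2+1)\sigma^2$. The last two assertions of (ii) follow by the Cauchy--Schwarz inequality.

As $Z$ is centered, its positive and negative parts both have mean $E|Z|/2$. So $E[Z^\pm;Z\in J_\lambda]\ge E|Z|/4$, and the interval $J_\lambda$ contains $[-E|Z|/4,E|Z|/4]$. Its length is at least $1$, so it also contains $1/2$ or $-1/2$. Together with (\ref{f}), this proves (iii).

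Finally, (\ref{u}) gives $f\ge cMe^{-(1+\epsilon)(2+\epsilon)\omega}$ on $J_\epsilon$, which has length at least $\epsilon$. Since $\epsilon$ is arbitrary and $\omega\sim Q(a)$, this proves (iv). \qed

\subsection{Proof of Lemma \ref{LemLower}}

Replacing $Z$ by $-Z$ if necessary, assume that $f\ge\kappa$ on $[-\kappa,1/2]$. Then
\begin{equation}\label{corr}
f^{*j}(x)\ge\kappa^j(\kappa/j)^{j-1}\qquad(j\ge1,\ -\kappa/2\le x\le j/4).
\end{equation}
Indeed, if $j-1$ summands lie within $\kappa/(2j)$ of $x/j$, the last one lies within $\kappa/2$ of $x/j$. All of them then belong to $[-\kappa,1/2]$.

Put $R:=140\ell$. We claim that
\begin{equation}\label{window}
P(-R\le T_j\le0)\ge c\sigma^2/\sqrt j\qquad(j\ge1).
\end{equation}

\textbf{Case 1:} $\sigma_j\ge20\ell$. By the Berry--Esseen theorem, the distribution function of $T_j/\sigma_j$ is within $E|Z|^3/(\sigma^3\sqrt j)\le\ell/\sigma_j$ of the normal one. Hence
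\[
P(-20\ell\le T_j\le0)\ge(20\,\mathfrak{n}(1)-2)\,\ell/\sigma_j\ge2/\sqrt j .
\]
This implies (\ref{window}), because $\sigma\le\ell$.

\textbf{Case 2:} $\sigma_j<20\ell$. Then $ET_j^4\le3\sigma_j^4+\ell^2\sigma_j^2\le(35\ell\sigma_j)^2$. By H\"older's inequality,
\[
ET_j^-=\tfrac12E|T_j|\ge\tfrac12\sigma_j^3(ET_j^4)^{-1/2}\ge2\sigma_j^2/R .
\]
On the other hand $E[T_j^-;T_j<-R]\le\sigma_j^2/R$. Thus $R\,P(-R\le T_j\le0)\ge\sigma_j^2/R$, which again implies (\ref{window}).

Fix an integer $j_0\ge4(R+1)$. For $n\le j_0$ the lemma follows from (\ref{corr}). For $n>j_0$ and $|v|\le\kappa/2$,
\[
f^{*n}(v)=Ef^{*j_0}(v-T_{n-j_0})\ge\kappa^{j_0}(\kappa/j_0)^{j_0-1}\,c\sigma^2/\sqrt n .
\]
Both $\kappa$ and $\sigma$ are at least $e^{-CQ(a)}$, which completes the proof. \qed

\subsection{Proof of Lemma \ref{LemLLT}}

Let $\hat f$ be the characteristic function of $Z$. Fix $\epsilon>0$ such that
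\[
(4/3+\epsilon)\limsup Q(a_n)/\log n<1.
\]
For $|\xi|\ge1/(4\ell)$ and a suitable phase $\alpha$,
\[
1-|\hat f(\xi)|=\int\big(1-\cos(\xi z-\alpha)\big)f(z)\,dz .
\]
Let $I$ be an interval and $0<\eta\le1$. The points $z\in I$ for which $\xi z-\alpha$ is within $\eta$ of $2\pi\mathbb{Z}$ form a set of measure at most $\eta(|I|+16\ell)$. At the other points of $I$ we have $1-\cos(\xi z-\alpha)\ge\eta^2/3$. We use this twice.

First take for $I$ the interval of Lemma \ref{LemShape}(iv), and for $\eta$ a small constant. This gives
\[
1-|\hat f(\xi)|\ge cMe^{-(2+\epsilon)Q(a)}.
\]
Next take $I=[-2\ell,2\ell]$, which has probability at least $3/4$. In particular $4\ell M\ge3/4$, so we may take $\eta=1/(80\ell M)$. The excluded set then has probability at most $1/4$, and
\[
1-|\hat f(\xi)|\ge cM^{-2}.
\]
The geometric mean of these two bounds, with weights $2/3$ and $1/3$, does not involve $M$:
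\begin{equation}\label{cf}
1-|\hat f(\xi)|\ge\theta:=ce^{-(4/3+\epsilon)Q(a)}\qquad(|\xi|\ge1/(4\ell)).
\end{equation}
By the choice of $\epsilon$, there is $\delta>0$ such that $j\theta\ge n^\delta$ for large $n$. Since $1-|\hat f(\xi)|\le\sigma^2\xi^2/2$, (\ref{cf}) also gives $\sigma^2\ge\theta$. Hence $\sigma_j\to\infty$.

For $j\ge2$, Fourier inversion gives
\[
\rho(x)=\frac1{2\pi}\int e^{-i\xi x}\hat f(\xi/\sigma_j)^j\,d\xi .
\]
Let $\rho_0$ be the same integral restricted to $|\xi|\le\sigma_j/(4\ell)$. By (\ref{cf}) and Plancherel's identity,
\[
\|\rho-\rho_0\|_\infty\le\sigma_jMe^{-(j-2)\theta}=O(n^{-2}),
\]
because $\sigma_jM\le n^C$.

The Lyapunov ratio $\mathcal{L}:=E|Z|^3/(\sigma^3\sqrt j)$ is at most $\ell/\sigma_j$. By \cite[Chapter V, Lemma 1]{Pe},
\[
\big|\hat f(\xi/\sigma_j)^j-e^{-\xi^2/2}\big|\le16\,\mathcal{L}\,|\xi|^3e^{-\xi^2/3}\qquad(|\xi|\le1/(4\mathcal{L})).
\]
Multiply this bound by $1$, $|\xi|$ or $\xi^2$ and integrate over $|\xi|\le\sigma_j/(4\ell)$. The corresponding Gaussian integrals over $|\xi|>\sigma_j/(4\ell)$ are at most $C/\sigma_j$. This yields the stated bounds on $\rho_0-\mathfrak{n}$ and on its first two derivatives. \qed

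\end{document}
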